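# Near-Optimal Byzantine-Resilient Decentralized TD Learning with a Memoryless Aggregation Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized temporal-difference (TD) learning with linear function approximation on a directed network of $M$ agents, some of them Byzantine. In the standard scheme, each agent exchanges one parameter vector with its neighbors and applies a fixed aggregation rule. Known error bounds for this scheme grow with the size of a sparse network or require a large spectral gap. We prove that the scheme is nearly optimal among all algorithms.

Suppose the usual connectivity condition holds when the local fault budgets are multiplied by a factor $\Lambda$ of order $\varepsilon^{-1}\log M$. Let $S_\Lambda$ be the size of the smallest honest set that the enlarged budgets allow. Then a fixed memoryless rule has polynomial consensus time and asymptotic error coefficient at most $(1+\varepsilon)M/S_\Lambda-1$. No algorithm that tolerates the enlarged budgets beats $M/S_\Lambda-1$, whatever its memory and communication. We also give undirected networks on which our coefficient tends to zero, while that of every deterministic anonymous algorithm, including trimmed mean, is at least $M^{1-o(1)}$.

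## 1 Introduction

In multi-agent reinforcement learning, agents share an environment and receive private rewards. To evaluate a policy for their average reward, they alternate local TD($\lambda$) steps with averaging over neighbors. One Byzantine agent can move a plain average anywhere, so the average must be replaced by a robust rule.

Wu, Shen, Chen and Ling [1] analyzed this scheme with the coordinate-wise trimmed mean. Their asymptotic error is proportional to the variance of the rewards times the *degree of network unsaturation*

$$D_{\mathcal G}=\frac{N}{\min_n\{|\mathcal I_n|-2q_n+1\}}-1 .$$

Here $N$ is the number of honest agents, $\mathcal I_n$ is the set of in-neighbors of agent $n$, and $q_n$ is its trimming number. On a sparse network, $D_{\mathcal G}$ is almost linear in $N$. Their consensus constant is also exponential in the number of reduced graphs. They conclude that accuracy has to be traded against the number of links.

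Three explanations are possible. The loss may come from sparsity, from keeping no history and relaying nothing, or from the particular rule. We show that, up to a logarithmic factor in the fault budgets, it comes from the rule. With a suitable rule, the one-hop neighborhood in the denominator of $D_{\mathcal G}$ is replaced by the smallest set of agents that the adversary can isolate. That set can contain almost all agents even in a long, thin network.

### 1.1 Related works

The graph condition for iterative Byzantine consensus is due to Vaidya, Tseng and Liang [2]; see also LeBlanc et al. [3]. Vaidya [4] represented trimming by stochastic matrices. We use this representation, as [1] does. Exact evaluation of the honest average reward is impossible in general [5].

Wu, Chen and Ling [6] identified mixing matrices that are not doubly stochastic as a main source of error; see also [7]. Their error bound still contains $N$ times the square of a local contraction constant. ClippedGossip [8] and the robust gossip of Gaucher, Dieuleveut and Hendrikx [9] give the strongest guarantees we know for memoryless rules. The practical rule of [9] needs an undirected honest graph whose algebraic connectivity exceeds four times the local Byzantine weight. Its bias bound is inversely proportional to the spectral gap, so long rings and large geometric networks are not covered.

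Other methods relay messages. They flood individual values [10], or compare two-hop copies under a bounded total number of link attacks [11].

Several classical ideas enter our proof. Lemma 2 adapts the contact-point argument of the Alexandrov–Bakelman–Pucci maximum principle [12]. Lemma 3 uses a ridge version of the leverage equalization of Forster [13] and Cohen et al. [14]. Theorem 3 is a standard indistinguishability argument, as in [15], and serves as the benchmark. Theorem 4 uses the symmetry method of Angluin [16].

### 1.2 Our contributions

1. For every directed network that meets the enlarged connectivity condition, we prove that a time-invariant, one-hop, memoryless rule has near-optimal error and polynomial consensus time. No spectral gap, symmetry or geometry is assumed. To our knowledge, no such rule was known.

2. We show that the growth of $D_{\mathcal G}$ is unavoidable, up to logarithms, for all deterministic anonymous algorithms, even with unlimited memory.

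3. We prove an inequality for arbitrary finite Markov chains on $J$ states. The local increments of any vector-valued function lie near subspaces of dimension $O(\log J)$, with average distance controlled by the Laplacian of the function.

The rule is obtained from a fixed-point theorem and depends on the topology. We do not give an efficient procedure for finding it.

## 2 Byzantine-resilient Decentralized TD with Imputation

### 2.1 Preliminaries on policy evaluation and TD

The agents $[M]=\{1,\dots,M\}$, $M\ge2$, form a directed graph without self-links. Agent $n$ has an integer budget $q_n\ge1$. The unknown honest set $\mathcal N$ has $N\ge1$ members and satisfies $|\mathcal I_n\setminus\mathcal N|\le q_n$ for all $n\in\mathcal N$. The other agents are Byzantine. They may send different messages to different neighbors, and they may know the whole future trajectory.

All agents observe a Markov chain $s^0,s^1,\dots$ with features $\phi(s)\in\mathbb R^D$. Agent $n$ receives the reward $R_n(s^k,s^{k+1})$. For $\gamma\in(0,1)$ and $\lambda\in[0,1]$, the eligibility trace is $z^k=\gamma\lambda z^{k-1}+\phi(s^k)$, with $z^{-1}=0$. The local increment is

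$$g_n^k(\theta)=A^k\theta+b_n^k,\qquad A^k=z^k\big(\gamma\phi(s^{k+1})-\phi(s^k)\big)^\top,\qquad b_n^k=R_n(s^k,s^{k+1})z^k .$$

Let $\bar b^k$ be the honest average of the $b_n^k$. Our reference is centralized, attack-free TD($\lambda$):

$$\theta_{\rm c}^{k+1}=\theta_{\rm c}^k+\eta^k(A^k\theta_{\rm c}^k+\bar b^k),\qquad \theta_{\rm c}^0=\theta^0 .$$

### 2.2 Decentralized TD($\lambda$) with a min–max rule

A *table* specifies a vector $w_n^F\in\mathbb R_{\ge0}^{\mathcal I_n}$ for every agent $n$ and every $F\subseteq\mathcal I_n$ with $|F|\le2q_n$. This vector vanishes on $F$, and its entries sum to at most one. It lists the weights that $n$ would use if the messages from $F$ were erased. Define

$$\mathrm{Agg}_n(y)=\min_{|F_1|\le q_n}\ \max_{|F_2|\le q_n}\ \big\langle w_n^{F_1\cup F_2},y\big\rangle ,\qquad y\in\mathbb R^{\mathcal I_n}.$$

**Algorithm 1.** Every honest agent starts from $\theta_n^0=\theta^0$. At step $k$ it sends $\theta_n^k$ to its out-neighbors and receives a vector $\theta_{m\to n}^k$ from each $m\in\mathcal I_n$. It then updates each coordinate $d$ by

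$$[\theta_n^{k+1}]_d=[\theta_n^k]_d+\mathrm{Agg}_n\Big(\big([\theta_{m\to n}^k-\theta_n^k]_d\big)_{m\in\mathcal I_n}\Big)+\eta^k[g_n^k(\theta_n^k)]_d .$$

The messages and the evolving state are the same as in [1]. The table is fixed in advance. Its size and evaluation cost are polynomial when the $q_n$ are bounded.

### 2.3 Why imputation works

Consider agents along a line whose values increase linearly with position. If an agent discards its leftmost neighbor, its average moves by an amount proportional to the slope. Slopes are large in a long network, and an adversary can push all agents in the same direction.

Suppose the agent instead fits a line to the remaining values and imputes the erased one. Its error is then proportional to the curvature. Near equilibrium, the curvature has the size of one local increment, however long the network is.

A general network has no coordinates in which to fit a line. Lemma 2 shows that $O(\log M)$ suitable local coordinates nevertheless exist.

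## 3 Theoretical Analysis

### 3.1 Stationary point and asymptotic properties

**Assumption 1 (Chain and features).** The chain is finite, irreducible and aperiodic. The feature matrix has full column rank, and $\|\phi(s)\|\le1$ for all $s$.

Under this assumption, Tsitsiklis and Van Roy [17] proved that $A^*=\lim_k\mathbb E A^k$ exists and that

$$\sigma:=\lambda_{\min}\big(-(A^*+A^{*\top})/2\big)>0 .$$

They also proved that $\theta_{\rm c}^k$ converges almost surely to the TD fixed point $\theta_\lambda^\infty$. Their step-size conditions hold for our choice $\eta^k=\eta/(k+k^0)$.

**Assumption 2 (Reward variation).** For each transition $(s,s')$, the variance of $R_n(s,s')$ over $n\in\mathcal N$ is at most $\delta^2$.

Since $\|z^k\|\le1/(1-\gamma\lambda)$, we have

$$\|A^k\|\le L_A:=\frac{1+\gamma}{1-\gamma\lambda},\qquad \frac1N\sum_{n\in\mathcal N}\|b_n^k-\bar b^k\|^2\le\Delta^2,\qquad \Delta:=\frac{\delta}{1-\gamma\lambda}. \tag{1}$$

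### 3.2 Main results

Let $\Lambda\ge1$ be an integer. A nonempty set $R\subseteq[M]$ is *$\Lambda$-closed* if $|\mathcal I_n\setminus R|\le\Lambda q_n$ for every $n\in R$. Let $S_\Lambda$ be the smallest size of such a set. The possible honest sets are exactly the $1$-closed sets.

**Assumption 3 (Network connectivity).** Any two $\Lambda$-closed sets intersect.

Equivalently, after deleting any $\Lambda q_n$ or fewer incoming edges at every agent $n$, some agent still has paths to all others. This is the source-node condition of [1, 2], in its edge-deletion form and with enlarged budgets.

In what follows, $c_0$ and $c_1$ are absolute positive integers. We take $\Lambda\ge c_0\ln M$ and set

$$\varepsilon=\frac{c_0\ln M}{\Lambda},\qquad \tau=M^{c_1},\qquad D_\Lambda=\frac{(1+\varepsilon)N}{S_\Lambda}-1 .$$

**Theorem 1 (Consensus).** *Under Assumption 3 there is a table, depending only on the graph, the budgets and $\Lambda$, with the following property. If Assumptions 1 and 2 hold and $k^0\ge17\sqrt M\,\tau\max\{1,\eta L_A\}$, then under every attack*

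$$\|\theta_n^k-\theta_m^k\|\le17\sqrt M\,\tau\Delta\,\eta^k\qquad(n,m\in\mathcal N,\ k\ge0).$$

**Theorem 2 (Learning error).** *In the setting of Theorem 1, suppose also that $\sigma\eta>1$. Then for every attack, every $n\in\mathcal N$ and every $k$,*

$$\|\theta_n^k-\theta_{\rm c}^k\|\le\Big(1+\frac{\Xi}{(k+k^0)^{1/3}}\Big)\frac{\sqrt{D_\Lambda}\,\Delta}{\sigma}+\frac{\Xi M\tau\Delta}{k+k^0}.$$

*The random variable $\Xi$ is almost surely finite. It does not depend on the network, the rewards, the attack or $k^0$.*

**Corollary 1.** *Under the same conditions, almost surely,*

$$\limsup_{k\to\infty}\ \max_{n\in\mathcal N}\|\theta_n^k-\theta_\lambda^\infty\|^2\le D_\Lambda\,\frac{\delta^2}{\sigma^2(1-\gamma\lambda)^2}. \tag{2}$$

The *error coefficient* of an algorithm is the least number that can replace $D_\Lambda$ in (2) for all honest sets, rewards and attacks. Thus Algorithm 1 has coefficient at most $(1+\varepsilon)M/S_\Lambda-1$.

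The next two lower bounds already hold for a single state with $\phi=1$. In that case $\sigma(1-\gamma\lambda)=1-\gamma$, and $\theta_\lambda^\infty$ is the honest mean reward divided by $1-\gamma$.

**Theorem 3 (All algorithms).** *On every network, every algorithm has error coefficient at least $M/S_1-1$. In particular, an algorithm facing the budgets $\Lambda q_n$ has coefficient at least $M/S_\Lambda-1$. If two $1$-closed sets are disjoint, no algorithm with a finite coefficient guarantees consensus.*

Call an algorithm *anonymous* if all agents run the same deterministic program from the same initial state. At each step, the program broadcasts one message and reads the transition, its own reward and the unordered multiset of incoming messages. Memory and message length are unrestricted. Trimmed-mean TD with a common trimming number is anonymous.

**Theorem 4 (Anonymous algorithms).** *There are arbitrarily large undirected networks, with all $q_n=6$, on which every anonymous algorithm has error coefficient $\Omega(M/\ln^5M)$, while Algorithm 1 has coefficient $O(1/\sqrt{\ln M})$.*

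**Remark 1 (Effect of network topology).** The coefficient tends to zero whenever $S_\Lambda/M\to1$ for some $\Lambda\gg\log M$.

For example, join each agent on a ring to its $\ell$ nearest agents on each side, and let $q_n=q$ with $\Lambda q\le\ell/2$. Each member of a $\Lambda$-closed set is followed by another at clockwise distance between $\ell/2$ and $\ell$. So at most $3M/\ell$ neighborhoods of members cover the ring, and $S_\Lambda\ge M(1-3\Lambda q/\ell)$.

For $\ell\gg q\log M$, optimizing $\Lambda$ gives the coefficient $O(\sqrt{q\log M/\ell})$. On a long ring, $D_{\mathcal G}$ is of order $M/\ell$. On complete graphs $D_{\mathcal G}$ is already small, and we do not improve it.

**Remark 2 (Selection of $\lambda$).** The contraction estimate of [17] gives $\sigma(1-\gamma\lambda)\ge(1-\gamma)\lambda_{\min}(\mathbb E\,\phi\phi^\top)$, where the expectation is under the stationary law. Hence (2) is bounded uniformly in $\lambda$.

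## 4 Proof Sketch of Main Results

This section states the intermediate results. The supplementary material contains the remaining proofs in full.

### 4.1 Decentralized TD($\lambda$) over a varying directed network

Given a table, let $\mathcal Y$ be the set of row-stochastic $M\times M$ matrices whose $n$-th row has its off-diagonal part in $\mathrm{conv}\{w_n^F\}_F$, for every $n$.

**Lemma 1.** *For every $k$ and $d$, the aggregation step of Algorithm 1 multiplies the honest values by the honest block of some $Y^k(d)\in\mathcal Y$. The honest rows of this matrix vanish on Byzantine columns.*

*Proof.* Let $B=\mathcal I_n\setminus\mathcal N$. Choosing $F_2=B$ or $F_1=B$ gives

$$\min_{F_1}\langle w_n^{F_1\cup B},y\rangle\le\mathrm{Agg}_n(y)\le\max_{F_2}\langle w_n^{B\cup F_2},y\rangle .$$

So $\mathrm{Agg}_n(y)=\langle w,y\rangle$ for some $w\in\mathrm{conv}\{w_n^F:F\supseteq B\}$. Use $w_n^\emptyset$ for the Byzantine rows. ∎

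Write $\mathrm{sp}(x)=\max_nx_n-\min_nx_n$. The following theorem is the core of the paper, and it does not refer to the learning task.

**Theorem 5.** *Under Assumption 3 there is a table for which every sequence $Y^0,Y^1,\dots\in\mathcal Y$ satisfies the following for all $k$.*

**(c1)** *For all $x$, $\ \mathrm{sp}(Y^{k+\tau-1}\cdots Y^kx)\le\frac12\mathrm{sp}(x)$.*

**(c2)** *The probability vectors $p^k$ defined by $\lim_jY^j\cdots Y^k=\mathbf 1p^{k\top}$ satisfy*

$$\frac1\tau\sum_{j=k+1}^{k+\tau}\|p^j\|^2\le\frac{1+\varepsilon}{S_\Lambda}.$$

The limits exist by (c1), and $p^{k\top}=p^{(k+1)\top}Y^k$. The vector $p^k$ records each agent's influence on the eventual consensus. Condition (c2) says that no attack can keep this influence concentrated.

### 4.2 Construction of the table

The first ingredient is the inequality for Markov chains.

**Lemma 2.** *Let $P$ be a stochastic matrix on $J$ states with a unique stationary distribution $\mu$. Let $u_1,\dots,u_J$ be vectors in a real Hilbert space, and put*

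$$\mathrm{res}_i=\inf_{\dim W\le4\ln J}\ \sum_jP_{ij}\,\mathrm{dist}(u_j-u_i,W),$$

*where $W$ ranges over linear subspaces. Then*

$$\sum_i\mu_i\,\mathrm{res}_i\le\sqrt{8\ln J}\ \sum_i\mu_i\Big\|\sum_jP_{ij}u_j-u_i\Big\| .$$

The second ingredient gives weights whose error under erasures is much smaller than this residual. They impute the erased values by ridge regression.

**Lemma 3.** *Let $|C|=\Lambda q$ and $0<h\le\Lambda/6$. To each positive definite $K_0\in\mathbb R^{C\times C}$ one can assign, continuously, a number $\varrho>0$ and vectors $w^F\in\mathbb R^C$ for $F\subseteq C$, $|F|\le2q$, with the following properties. The vector $w^\emptyset$ is a probability vector, $0\le w^F\le\frac32w^\emptyset$, and $w^F$ vanishes on $F$. Any vectors $(z_m)_{m\in C}$ in $\ell_2$ with Gram matrix $K_0$ satisfy*

$$\sum_j\max_F\Big(\sum_m(w_m^F-w_m^\emptyset)z_m(j)\Big)^2\le\varrho^2, \tag{3}$$

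$$\sum_mw_m^\emptyset\,\mathrm{dist}(z_m,W)\ge\sqrt{\Lambda/12}\ \varrho\qquad\text{whenever }\dim W\le h/2. \tag{4}$$

The third ingredient balances the network. A *group* is a pair $(n,C)$ with $C\subseteq\mathcal I_n$ and $|C|=\Lambda q_n$. Suppose each group carries a probability vector $w_{n,C}^\emptyset$ on $C$. For a nonnegative vector $f$ indexed by groups, define

$$f_{nm}=\sum_Cf_{n,C}\,w_{n,C}^\emptyset(m),\qquad \mathrm{out}_f(A)=\sum_{n\in A,\,m\notin A}f_{nm},\qquad \mathrm{net}_f(A)=\mathrm{out}_f(A)-\mathrm{out}_f(A^c).$$

Call a set *large* if it contains a $\Lambda$-closed set, and *small* otherwise. Let $\mathcal D$ be the polytope of pairs $(a,y)\ge0$ with $\|a\|_1\le2M^5$, $\|y\|_1\le M^2$, $\mathrm{net}_a\equiv0$, and

$$\mathrm{out}_a(A)+\mathrm{net}_y(A)\ge1\qquad\text{for every nonempty small }A. \tag{5}$$

Put $\beta=1/(4M^6)$ and $f=(a+\beta y)/(6M^5)$. Let $\bar Y$ be the stochastic matrix with off-diagonal entries $f_{nm}$. The two norm bounds imply that its diagonal entries are at least $1/2$.

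**Lemma 4.** *Under Assumption 3, $\mathcal D$ is nonempty. For each of its points, $\bar Y$ has a unique stationary distribution $\pi$, and*

$$\max_n\pi_n\le\frac{1+1/M}{S_\Lambda},\qquad \max_n\big\|(\bar Y^{L_0})_{n\cdot}-\pi\big\|_1\le\frac12 .$$

*Here $L_0=M^{O(1)}$ depends only on $M$.*

Any positive definite $M\times M$ matrix $\Gamma$ now yields a table. For each group $(n,C)$, apply Lemma 3 to

$$K_0=\big((e_m-e_n)^\top\Gamma(e_{m'}-e_n)\big)_{m,m'\in C},$$

where the $e_m$ are the standard basis vectors. Then choose $(a,y)\in\mathcal D$ and set

$$w_n^F=\sum_Cf_{n,C}\,w_{n,C}^{F\cap C}. \tag{6}$$

Lemmas 2–4 show that this table performs well on average over any family of trajectories with Gram matrix $\Gamma$. A fixed-point argument then chooses $\Gamma$ to be the Gram matrix of the table's own worst trajectories.

## 5 A Separating Network

This section proves Theorem 4.

**The network.** Let $\ell$ be a large integer and $L=\lceil\ell^{3/2}\rceil$. There are layers $j=-L,\dots,L$. Their sizes are $s_j=2\ell$ for $j\le0$ and $s_{j+1}=s_j+\lfloor s_j/\ell\rfloor$ for $j\ge0$.

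Place each layer at equally spaced points on a circle of length one. Join agents of layers $j$ and $j+1$ when their distance is at most $\ell/(2s_j)$. Every agent then has between $\ell$ and $\ell+2$ neighbors in each adjacent layer.

Add three *lower* and three *upper* agents. If an agent has $\ell+3-i$ neighbors in the layer below, where $i\in\{1,2,3\}$, join it to $i$ lower agents. Do the same for the layer above. Rotate the choices so that each extra agent has at least $\ell$ neighbors.

For $j\ge0$ the layers grow by factors between $1+1/(2\ell)$ and $1+1/\ell$. Hence $\ln M=\Theta(\sqrt\ell)$.

**Anonymous algorithms.** Let the six extra agents be Byzantine, and let the rewards depend only on the layer. To a neighbor in layer $j$, a lower agent sends the current message of layer $j-1$, and an upper agent sends that of layer $j+1$.

By induction, all agents in a layer have the same state. Each receives exactly $\ell+3$ copies of the message of each adjacent layer. This recursion is invariant under $j\mapsto-j$. So layer $0$ has the same outputs for the rewards $\mathbf 1\{j\le0\}$ and $\mathbf 1\{j\ge0\}$.

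Put $x=2\ell(L+1)/N$. The two honest means differ by at least $1-2x$, and both variances are at most $x$. The coefficient is therefore at least $(1-2x)^2/(4x)=\Omega(M/\ln^5M)$.

**Algorithm 1.** Take $\Lambda=\lceil\ell^{3/4}\rceil$ and $t=6\Lambda$, so that $t+1\le\ell/4$. Let $R$ be $\Lambda$-closed. The extra agents have more than $t$ neighbors, so $R$ meets some layer $j$. Let $j'$ be an adjacent layer, $s=\min(s_j,s_{j'})$ and $r=\ell/(2s)$.

Take a member of $R$ in layer $j$. One of its $t+1$ farthest clockwise neighbors in layer $j'$ belongs to $R$, and it lies between $r/2$ and $r$ ahead. Stepping back to layer $j$ in the same way gives a member between $r$ and $2r$ ahead of the first.

Thus at most $\lceil1/r\rceil\le3s/\ell$ members of $R$ have neighborhoods that cover layer $j'$. So $R$ misses at most a fraction $3t/\ell$ of that layer. Repeating the argument extends this bound to every layer.

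Hence $S_\Lambda\ge M(1-O(\ell^{-1/4}))>M/2$, and Assumption 3 holds. Also $\varepsilon=O(\ell^{-1/4})$. Corollary 1 gives the coefficient $O(\ell^{-1/4})=O(1/\sqrt{\ln M})$. ∎

## 6 Conclusions

Up to a logarithmic factor in the fault budgets, a fixed one-hop rule nearly matches the asymptotic error of every algorithm for decentralized policy evaluation, and it reaches consensus in polynomial time. The large error of trimmed mean on sparse networks is shared by all anonymous algorithms, but sparsity does not force it.

The constants $c_0$ and $c_1$ in our proof are large. It remains open whether the table can be computed efficiently and whether the logarithmic factor is necessary.

# Supplementary Material

## A Stability of Centralized TD($\lambda$)

Put $t_k=k+k^0$ and $\Phi_j^k=(I+\eta^{k-1}A^{k-1})\cdots(I+\eta^jA^j)$, with $\Phi_k^k=I$. In Appendices A and B, implied constants may depend on the trajectory, the chain, the features, $\gamma$, $\lambda$ and $\eta$. They depend on nothing else.

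**Lemma 5.** *Almost surely, $\|\Phi_j^k\|\le(1+O(t_j^{-1/3}))(t_j/t_k)^{\sigma\eta}$ for all $j\le k$.*

*Proof.* The chain and the trace both forget the past geometrically. So $\mathbb E[A^{i+l}-A^*\mid s^0,\dots,s^i]$ decays geometrically in $l$, uniformly in the history. Hence $\sum_{i<k}(A^i-A^*)$ is a martingale with bounded increments plus a bounded term. By Azuma's inequality and the Borel–Cantelli lemma, it is almost surely $O(k^{2/3})$.

Summation by parts gives $Z^k:=\sum_{i\ge k}\eta^i(A^i-A^*)=O(t_k^{-1/3})$. Once $t_k$ exceeds a constant, $\|Z^k\|\le1/2$ and

$$(I+Z^{k+1})(I+\eta^kA^k)(I+Z^k)^{-1}=I+\eta^kA^*+O(t_k^{-4/3}).$$

The right side has norm at most $1-\sigma\eta/t_k+O(t_k^{-4/3})$. Multiplying these bounds proves the claim. The boundedly many earlier factors are absorbed in the constant. ∎

## B TD($\lambda$) over a Time-varying Directed Network

Use the table of Theorem 5. By Lemma 1, the honest blocks of the $Y^k(d)$ satisfy (c1). The vectors $p^k(d)$ are supported on $\mathcal N$, since they are limits of honest rows.

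### B.1 Proof of Theorem 1

For vectors $(x_n)_{n\in\mathcal N}$ in $\mathbb R^D$, put $\mathrm{Sp}(x)=(\sum_d\mathrm{sp}([x]_d)^2)^{1/2}$. Then $\|x_n-x_m\|\le\mathrm{Sp}(x)$, and $\mathrm{Sp}(x)^2\le2\sum_n\|x_n-c\|^2$ for every $c\in\mathbb R^D$.

Let $\chi^k=\mathrm{Sp}(\theta^k)$. Unrolling the update and using (c1) and (1), we get

$$\chi^k\le\sqrt{2N}\sum_{j<k}2^{-\lfloor(k-1-j)/\tau\rfloor}\eta^j(L_A\chi^j+\Delta).$$

Since $k^0\ge\tau$, we have $\eta^j/\eta^k\le1+(k-j)/\tau$. Therefore

$$\sum_{j<k}2^{-\lfloor(k-1-j)/\tau\rfloor}\eta^j\le\tau\eta^k\sum_{i\ge0}2^{-i}(i+2)=6\tau\eta^k .$$

If $L_A\chi^j\le\Delta$ for all $j<k$, it follows that $\chi^k\le17\sqrt M\tau\Delta\eta^k$. The condition on $k^0$ then gives $L_A\chi^k\le\Delta$, which closes the induction. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

Define $[\omega^k]_d=\sum_np_n^k(d)[\theta_n^k]_d$. Then $\|\theta_n^k-\omega^k\|\le\chi^k$, and

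$$\omega^{k+1}=\omega^k+\eta^k(A^k\omega^k+\bar b^k+\xi^k+\zeta^k),$$

where

$$[\xi^k]_d=\sum_{n\in\mathcal N}\Big(p_n^{k+1}(d)-\frac1N\Big)[b_n^k-\bar b^k]_d,\qquad [\zeta^k]_d=\sum_{n\in\mathcal N}p_n^{k+1}(d)\,[A^k(\theta_n^k-\omega^k)]_d .$$

By Cauchy–Schwarz, $\|\xi^k\|\le\sqrt N\Delta$ and $\|\zeta^k\|\le\sqrt NL_A\chi^k$.

Divide time into blocks of length $\tau$, and let $\bar\xi^k$ be the mean of $\xi$ over the block containing $k$. A probability vector $p$ on $\mathcal N$ has $\|p-\mathbf 1/N\|^2=\|p\|^2-1/N$. For each $d$, apply Cauchy–Schwarz over the agents and the times in a block. Summing over $d$ and using (c2) and (1) gives

$$\|\bar\xi^k\|^2\le\Big(\frac{1+\varepsilon}{S_\Lambda}-\frac1N\Big)N\Delta^2=D_\Lambda\Delta^2 .$$

The sums $H^k=\sum_{j<k}(\xi^j-\bar\xi^j)$ vanish at block ends, so $\|H^k\|\le2\tau\sqrt N\Delta$. Set $e^k=\omega^k-\theta_{\rm c}^k-\eta^kH^k$. Then $e^0=0$, and

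$$e^{k+1}=(I+\eta^kA^k)e^k+\eta^k\bar\xi^k+\big[(\eta^k-\eta^{k+1})H^{k+1}+(\eta^k)^2A^kH^k+\eta^k\zeta^k\big].$$

The bracket is $O(M\tau\Delta/t_k^2)$. Since $\sigma\eta>1$, Lemma 5 yields

$$\sum_{j<k}\eta^j\|\Phi_{j+1}^k\|\le\frac{1+O(t_k^{-1/3})}{\sigma},\qquad \sum_{j<k}\frac{\|\Phi_{j+1}^k\|}{t_j^2}=O(1/t_k).$$

These estimates bound $\|e^k\|$. Adding $\chi^k+\eta^k\|H^k\|$ proves Theorem 2. Corollary 1 follows because $\theta_{\rm c}^k\to\theta_\lambda^\infty$ almost surely. ∎

## C Existence and Optimality of the Rule

### C.1 Proof of Theorem 5

Set

$$h=8\ln\big(M(ML_0+1)\big),\qquad \vartheta=\sqrt{12h/\Lambda},\qquad b=\frac1{16M^4L_0^2}.$$

Since $h=O(\ln M)$, we can choose $c_0$ so that $1020\vartheta^2\le\varepsilon\le1$. In particular, $\vartheta\le1/20$ and $h\le\Lambda/6$. Assumption 3 forces $\Lambda<M$, since otherwise all singletons are $\Lambda$-closed. Hence $1/M\le\vartheta^2$.

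For a probability vector $\pi$, write

$$\Pi=I-\mathbf 1\pi^\top,\qquad \tilde\pi_n=\pi_n+M^{-2},\qquad \|v\|_*^2=\sum_n\tilde\pi_nv_n^2 .$$

Because $\sum_n\tilde\pi_n\le3/2$ and $|\pi^\top v|\le\|v\|_*$, we have

$$\|\Pi v\|_*^2\le2\,\mathrm{sp}(v)^2,\qquad \|\Pi v\|_*^2\le5\|v\|_*^2 . \tag{7}$$

A *test* is a finitely supported sequence $(x^k)_{k\in\mathbb Z}$ in $\mathbb R^M$ together with matrices $Y^k\in\mathcal Y$. Its inputs are $v^k=x^{k+1}-Y^kx^k$, and its score is

$$\Psi=\sum_k\Big[\big(\pi^\top(Y^k-I)x^k\big)^2+b\|\Pi x^k\|^2-101\vartheta^2\|\Pi v^k\|_*^2\Big].$$

We will find a table and a vector $\pi$ for which every test has $\Psi\le0$.

**Step 1: an inequality on average.** Let the table be given by (6), with $(a,y)\in\mathcal D$, and let $\pi$ be stationary for $\bar Y$. Consider a finite family of tests for which the sum of $x^kx^{k\top}$ over all tests and times equals $\Gamma$. We claim that their scores have a nonpositive sum.

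Work in the space $\ell_2$ indexed by pairs (test, time). Let $U$ be the isometry that advances time by one. For each agent $n$, define vectors $u_n$ and $r_n$ with coordinates

$$(\Pi x^k)_n\qquad\text{and}\qquad\big((Y^k-\bar Y)x^k\big)_n ,$$

respectively. Let $\nu_n$ be the norm of the vector with coordinates $(\Pi v^k)_n$. Put

$$\bar u=\max_n\|u_n\|,\qquad \bar\nu=\max_n\nu_n,\qquad \varrho_n=\sum_Cf_{n,C}\varrho_{n,C},\qquad E=\sum_n\pi_n\varrho_n .$$

For each group $(n,C)$, the vectors $u_m-u_n$, $m\in C$, have the Gram matrix $K_0$ used for that group. By (3) and the triangle inequality, $\|r_n\|\le\varrho_n$. The matrices $\Pi$ and $\bar Y$ commute, so

$$\Pi x^{k+1}-\bar Y\Pi x^k=\Pi v^k+\Pi(Y^k-\bar Y)x^k .$$

Consequently,

$$s_n:=\Big\|Uu_n-\sum_m\bar Y_{nm}u_m\Big\|\le\nu_n+\varrho_n+E. \tag{8}$$

Fix an agent $n_0$ and an integer $1\le L\le ML_0$. Define a chain on the pairs $(n,t)$, $0\le t\le L$. For $t\ge1$, it moves from $(n,t)$ to $(m,t-1)$ with probability $\bar Y_{nm}$. From $(n,0)$ it moves to $(n_0,L)$. Its unique stationary law gives mass $(\bar Y^t)_{n_0m}/(L+1)$ to $(m,L-t)$. Its number of states $J$ satisfies $8\ln J\le h$.

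Attach the vector $U^tu_n$ to the state $(n,t)$. For $t\ge1$ and $\dim W\le h/2$, put $d_m=\mathrm{dist}(U^{t-1}u_m-U^tu_n,W)$. Using $\bar Y_{nn}\ge1/2$, the triangle inequality and (4), we get

$$\sum_m\bar Y_{nm}d_m\ge\sum_{m\ne n}\bar Y_{nm}(d_m+d_n)\ge\sum_{m\ne n}\bar Y_{nm}\,\mathrm{dist}\big(U^{t-1}(u_m-u_n),W\big)\ge\sqrt{\Lambda/12}\ \varrho_n .$$

The norm on the right side of Lemma 2 equals $s_n$ at $(n,t)$ for $t\ge1$, and it is at most $2\bar u$ at $(n,0)$. Write $G_L=\sum_{t<L}\bar Y^t$. As $n_0$ was arbitrary, Lemma 2 gives the entrywise inequality

$$G_L\varrho\le\vartheta\,(G_Ls+2\bar u\mathbf 1). \tag{9}$$

First take $L=L_0$. Put $Z=\max_n(G_{L_0}\varrho)_n$ and $X=L_0\bar\nu+2Z$. Since $L_0E=\pi^\top G_{L_0}\varrho\le Z$, (8) gives $G_{L_0}s\le X\mathbf 1$.

By telescoping, $U^{L_0}u_n$ is within $(G_{L_0}s)_n$ of $\sum_m(\bar Y^{L_0})_{nm}u_m$. The latter has norm at most $\bar u/2$, by Lemma 4 and $\sum_m\pi_mu_m=0$. Thus $\bar u\le2X$. Now (9) gives $Z\le5\vartheta X\le X/4$. Hence $X\le2L_0\bar\nu$, and

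$$\bar u\le4L_0\bar\nu .$$

Next take $L=ML_0$ and multiply (9) by $\pi^\top/L$. With (8), this gives

$$E\le\vartheta\,(\pi^\top\nu+2E+8\bar\nu/M).$$

Both $\pi^\top\nu$ and $\bar\nu/M$ are at most $\|\nu\|_*$, so $E\le10\vartheta\|\nu\|_*$.

Finally, $\pi^\top(Y^k-I)=\pi^\top(Y^k-\bar Y)$. The total score is therefore at most

$$E^2+bM\bar u^2-101\vartheta^2\|\nu\|_*^2\le\big(100\vartheta^2+1/M-101\vartheta^2\big)\|\nu\|_*^2\le0 .$$

**Step 2: from the average to every test.** Fix an integer $T\ge1$. Consider the compact convex set of tuples $(\Gamma_0,a,y,\pi)$ such that:

- $\Gamma_0\succeq0$ and $\operatorname{tr}\Gamma_0\le1$;
- $a,y\ge0$, $\|a\|_1\le2M^5$ and $\|y\|_1\le M^2$;
- $\pi$ is a probability vector.

With $\Gamma=\Gamma_0+I/T$, formula (6) defines a table that is continuous in the tuple.

Let $\mathcal X$ be the set of sequences supported in $[0,T]$ with $\sum_k\|x^k\|^2\le1$. Let $\Psi^*(x)$ be the largest score of $x$ over all choices of the $Y^k$. Only $Y^0,\dots,Y^T$ matter, and they are parametrized by a fixed product of simplices. So $\Psi^*$ is jointly continuous in $x$ and the tuple.

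Map each tuple to the set of all $(\Gamma_0',a',y',\pi')$ such that $\pi'$ is stationary for $\bar Y$, $(a',y')\in\mathcal D$, and

$$\Gamma_0'\in\mathrm{conv}\Big\{\sum_kx^kx^{k\top}:\ x\in\arg\max_{\mathcal X}\Psi^*\Big\}.$$

Here $\bar Y$, $\mathcal D$ and $\Psi^*$ are those of the original tuple. This correspondence has a closed graph and convex values. Its values are nonempty by Lemma 4. Kakutani's theorem therefore gives a fixed point.

At the fixed point, $\Gamma_0=\sum_i\alpha_i\sum_kx_i^kx_i^{k\top}$ for finitely many maximizers $x_i$ and convex weights $\alpha_i$. Take the tests $\sqrt{\alpha_i}\,x_i$ with their maximizing matrices. Their total score is $\max_{\mathcal X}\Psi^*$.

Add $M$ tests, each having $x^0=e_j/\sqrt T$ as its only nonzero term. By (7), each scores at least $-4/T$. The whole family has Gram matrix $\Gamma$, so Step 1 gives

$$\max_{\mathcal X}\Psi^*\le4M/T .$$

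Let $T\to\infty$ along a subsequence on which the table and $\pi$ converge. The score is invariant under time shifts and is homogeneous of degree two in $x$. So for the limiting table and $\pi$, **every test has $\Psi\le0$**. The bound $\max_n\pi_n\le(1+1/M)/S_\Lambda$ also passes to the limit.

**Step 3: condition (c1).** Let $\tau_0=32/b$. Given $x^0$, put $x^{k+1}=Y^kx^k$ for $0\le k<\tau_0$, and put $x^k=0$ outside $[0,\tau_0]$. This test has at most two nonzero inputs, each of span at most $\mathrm{sp}(x^0)$.

Stochastic matrices do not increase spans, and $\|\Pi x\|^2\ge\mathrm{sp}(x)^2/2$. Hence $\Psi\le0$ and (7) give

$$\tfrac12b\tau_0\,\mathrm{sp}(x^{\tau_0})^2\le4\,\mathrm{sp}(x^0)^2 .$$

The span thus halves in $\tau_0$ steps, and (c1) holds for every $\tau\ge\tau_0$.

**Step 4: condition (c2).** By shifting time, we may take $k=0$. Start from $x^0=0$ and use the inputs

$$v_n^j=\frac{p_n^{j+1}-\pi_n}{\tilde\pi_n}\qquad(0\le j<\tau).$$

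Put $x^j=0$ outside $[0,\tau]$. Each of these inputs has span at most $2M^2$, so Step 3 gives $\mathrm{sp}(x^\tau)\le B:=4\tau_0M^2$.

Let $\Sigma=\sum_{j=0}^{\tau-1}\|v^j\|_*^2$. Telescoping $p^{j\top}x^j$ and $\pi^\top x^j$ yields

$$\Sigma=\sum_{j=0}^{\tau-1}(p^{j+1}-\pi)^\top v^j=(p^\tau-\pi)^\top x^\tau-\sum_{j=0}^{\tau-1}\pi^\top(Y^j-I)x^j .$$

The only other input is $v^\tau=-Y^\tau x^\tau$. By Cauchy–Schwarz, $\Psi\le0$ and (7),

$$\Sigma\le B+\sqrt{101\vartheta^2\tau\,(5\Sigma+2B^2)}\le B+\frac{5\Sigma+2B^2}{10}+\frac{505}2\vartheta^2\tau .$$

Thus $\Sigma\le505\vartheta^2\tau+B^2$. Choose $c_1$ so that $\tau\ge MB^2$. Then $\Sigma\le506\vartheta^2\tau$.

For $p=p^{j+1}$, we have

$$\sum_n\frac{p_n^2}{\tilde\pi_n}=1-\frac1M+\sum_n\frac{(p_n-\tilde\pi_n)^2}{\tilde\pi_n}\le1+\frac1M+2\|v^j\|_*^2 .$$

Also $\max_n\tilde\pi_n\le(1+2/M)/S_\Lambda$. Using $1/M\le\vartheta^2$, we conclude that

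$$\frac1\tau\sum_{j=1}^\tau\|p^j\|^2\le\frac{(1+2\vartheta^2)(1+1013\vartheta^2)}{S_\Lambda}\le\frac{1+\varepsilon}{S_\Lambda}.\qquad∎$$

### C.2 Proof of Theorem 3

Let $R$ be a smallest $1$-closed set and put $x=1-|R|/M$. We may assume $x>0$. Consider two executions.

- In the first, all agents are honest. The reward is $0$ on $R$ and $1$ elsewhere.
- In the second, only $R$ is honest, with reward $0$. The other agents behave as in the first execution.

The outputs on $R$ have the same law in both executions. In the second, $\delta=0$, so a finite coefficient forces these outputs to converge to zero. In the first, the mean reward is $x$ and $\delta^2=x(1-x)$. The coefficient is therefore at least $x/(1-x)=M/S_1-1$.

Suppose $R$ and $R'$ are disjoint $1$-closed sets, with rewards $0$ and $1$ respectively. The same argument forces the limits $0$ on $R$ and $1/(1-\gamma)$ on $R'$ when all agents are honest. This rules out consensus. ∎

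## D Proofs of Supporting Lemmas

### D.1 Proof of Lemma 2

We may work in the finite-dimensional span of the $u_i$. Put

$$\psi_i=\tfrac12\mathrm{res}_i-\sqrt{2\ln J}\,\|(Pu)_i-u_i\| .$$

We must show that $\mu^\top\psi\le0$. Since $\mu$ is unique, there is $e\in\mathbb R^J$ with $e-Pe=\psi-(\mu^\top\psi)\mathbf 1$.

Let $G$ be a standard Gaussian vector. Some index $i$ maximizes $e_j+\langle G,u_j\rangle$ over $j$ with probability at least $1/J$. The set $\Omega$ on which this happens is a convex polyhedron. Let $g$ and $Q$ be the mean and covariance of $G$ conditioned on $\Omega$.

The conditional law has relative entropy at most $\ln J$ with respect to the standard Gaussian. Gaussians maximize differential entropy for a given covariance. So the eigenvalues $\lambda_l$ of $Q$ satisfy

$$\|g\|^2+\sum_l(\lambda_l-1-\ln\lambda_l)\le2\ln J .$$

All summands are nonnegative, and those with $\lambda_l<1/4$ exceed $1/2$. Hence $\|g\|\le\sqrt{2\ln J}$. Moreover, the eigenvectors with $\lambda_l<1/4$ span a space $W$ of dimension at most $4\ln J$.

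On $\Omega$, each variable $X_j=e_i-e_j+\langle G,u_i-u_j\rangle$ is nonnegative. Its conditional law is log-concave, because affine images preserve log-concavity [18]. A nonnegative log-concave variable has standard deviation at most its mean [19]. Therefore

$$e_i-e_j+\langle g,u_i-u_j\rangle\ge\sqrt{(u_j-u_i)^\top Q(u_j-u_i)}\ge\tfrac12\mathrm{dist}(u_j-u_i,W).$$

Average over $j$ with weights $P_{ij}$. This gives $\psi_i\le(e-Pe)_i=\psi_i-\mu^\top\psi$, as required. ∎

### D.2 Proof of Lemma 3

Let $\alpha=h/(\Lambda q)$, so that $2q\alpha\le1/3$. On $\mathbb R^C$, consider the function

$$x\mapsto\ln\det\big(I+\mathrm{diag}(e^x)K_0\big)-\alpha\sum_mx_m .$$

The determinant equals $\sum_{A\subseteq C}\det\big((K_0)_{AA}\big)\exp(\sum_{m\in A}x_m)$, and all its coefficients are positive. So the function has a positive definite Hessian. It is coercive because $0<\alpha<1$. It therefore has a unique minimizer $x$, which is continuous in $K_0$ by the implicit function theorem.

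Put $t_m=e^{x_m/2}$, $T=\mathrm{diag}(t)$, $K=TK_0T$, $H=K(I+K)^{-1}$ and $B=I-H$. The vanishing gradient says that $H_{mm}=\alpha$ for all $m$. Hence $\operatorname{tr}H=h$. Since $H\succeq0$, also $|H_{mm'}|\le\alpha$.

For $|F|\le2q$, the rows of $H_{FF}$ have absolute sum at most $1/3$. Let $c^F=B_{FF}^{-1}\mathbf 1$, extended by zero outside $F$. Then $\|c^F\|_\infty\le3/2$ and $c^{F\top}Bc^F\le3q$. The vector $Bc^F$ equals $1$ on $F$, and its other entries have absolute value at most $1/2$. Define

$$w_m^F=\frac{t_m\big(1-(Bc^F)_m\big)}{\|t\|_1},\qquad \varrho=\frac{\sqrt{3qh}}{\|t\|_1}.$$

These vectors have the stated sign, support and size properties.

For (3), write $z(j)=(z_m(j))_m$. Cauchy–Schwarz in the form $B$ gives

$$\sum_j\max_F\big(c^{F\top}BTz(j)\big)^2\le3q\sum_jz(j)^\top TBTz(j)=3q\operatorname{tr}(BK)=3qh .$$

For (4), let $Z$ have columns $t_mz_m$. Put $R=(I+ZZ^\top)^{-1/2}$ and $y_m=t_mRz_m$. The $y_m$ have Gram matrix $H$. So $\|y_m\|^2=\alpha$ and $\sum_my_my_m^\top\preceq I$. Consequently,

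$$\sum_m\mathrm{dist}(y_m,RW)^2\ge h-\dim W\ge h/2 .$$

Each distance is at most $\sqrt\alpha$, and $R$ is a contraction. Thus

$$\sum_mt_m\,\mathrm{dist}(z_m,W)\ge\frac h{2\sqrt\alpha}=\sqrt{\Lambda/12}\,\sqrt{3qh}.\qquad∎$$

### D.3 Proof of Lemma 4

**Leaving a small set.** Let $A$ be small. Every nonempty subset of $A$ has a member $n$ with more than $\Lambda q_n$ in-neighbors outside that subset. Remove such members one at a time. This orders $A$ and assigns each $n\in A$ a group $(n,C_n)$ whose members are earlier in the order or outside $A$. The walk that moves from $n$ according to $w_{n,C_n}^\emptyset$ leaves $A$ within $M$ steps.

By Assumption 3, every set disjoint from a large set is small.

**The polytope is nonempty.** Start with $a=0$. Join $n$ and $m$ by an undirected edge when $a_{nm}\ge2M$.

If all connected components are small, their leaving walks together define a Markov chain on $[M]$. This chain changes component at least once in every $M$ steps. Place one of its stationary distributions on the groups $(n,C_n)$. The resulting flow has mass one and zero net outflow from every set. It puts at least $M^{-3}$ on some pair in different components. Add $2M^4$ times this flow to $a$, which merges two components.

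After fewer than $M$ rounds, some component $K'$ is large, and $\|a\|_1\le2M^5$.

Start one leaving walk for $[M]\setminus K'$ at each agent of that set. Let $y$ count the expected uses of each group. Then $\|y\|_1\le M^2$, and $\mathrm{net}_y(A)\ge-M$ for all $A$.

Let $A$ be nonempty and small. If $A$ is disjoint from $K'$, then $\mathrm{net}_y(A)=|A|$. Otherwise $A$ splits $K'$, and $\mathrm{out}_a(A)\ge2M$. In both cases (5) holds.

**A cut property.** Now take any $(a,y)\in\mathcal D$, and join $n$ and $m$ when $a_{nm}\ge1/(2M^2)$. Each component has $\mathrm{out}_a\le1/2$. By (5), each small component has $\mathrm{net}_y\ge1/2$. Net outflows sum to zero, so some component $K$ is large.

Write $\mathrm{out}(A)$ and $\mathrm{in}(A)$ for the flow of $a+\beta y$ out of and into $A$. A nonempty set $A\not\supseteq K$ splits $K$ or is small. So it satisfies $\mathrm{out}_a(A)\ge1/(2M^2)$ or $\mathrm{net}_y(A)\ge1/2$. That is, at least one of the following holds:

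$$\text{(i)}\ \ \mathrm{out}(A)\ge\frac1{2M^2}\ \text{ and }\ \mathrm{in}(A)\le\Big(1+\frac1{2M^2}\Big)\mathrm{out}(A);\qquad\text{(ii)}\ \ \mathrm{out}(A)-\mathrm{in}(A)\ge\frac\beta2 .$$

Fix $o\in K$. Every nonempty set avoiding $o$ has positive outflow. Hence $o$ is reachable from every state, and $\pi$ is unique.

**The stationary distribution.** Sort $\pi_{(1)}\ge\dots\ge\pi_{(M)}$, and let $A_i$ consist of the first $i$ agents. Stationarity gives

$$\pi_{(i)}\,\mathrm{out}(A_i)\le\pi_{(i+1)}\,\mathrm{in}(A_i).$$

If $A_i\not\supseteq K$ and $\pi_{(i)}>0$, this excludes (ii). Then (i) gives $\pi_{(i)}\le(1+\frac1{2M^2})\pi_{(i+1)}$. By induction,

$$\max_n\pi_n\le(1+1/M)\min_{n\in K}\pi_n\le\frac{1+1/M}{S_\Lambda}.$$

The first inequality also gives $\pi_o\ge1/(2M)$.

**Mixing.** Let $g_n$ be the expected number of visits to $n$ before the chain $\bar Y$ hits $o$, summed over all starting states. Then $g_o=0$. Sort $g$ in decreasing order, with $o$ last, and define $A_i$ accordingly. Counting exits from and entries into $A_i$ gives, for $i<M$,

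$$g_{(i)}\,\mathrm{out}(A_i)\le g_{(i+1)}\,\mathrm{in}(A_i)+6M^6 .$$

In case (ii), $g_{(i)}\le48M^{12}$. In case (i), $g_{(i)}\le(1+\frac1{2M^2})g_{(i+1)}+12M^8$. Thus $\max_ng_n=O(M^{12})$, and all expected hitting times of $o$ are at most $T_0=O(M^{13})$.

For a set $A$ avoiding $o$, the mass $\pi(A)$ equals the stationary entrance rate into $A$ times the mean length of a stay. That mean is at most $T_0$. So the chain on its recurrent class has conductance at least $1/T_0$.

We use the following bound [20]. For an irreducible chain with holding probabilities at least $1/2$ and conductance at least $\varphi$, each step multiplies the $\chi^2$-divergence from stationarity by at most $1-\varphi^2/2$.

Started at $o$, this divergence is at most $2M$. So the $\ell_1$ distance to $\pi$ is at most $1/4$ after $O(T_0^2\ln M)$ steps. From any state, the chain hits $o$ within $8T_0$ steps with probability at least $7/8$. Hence $L_0=O(M^{27})$ suffices. ∎
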